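# Limit Laws and Phase Transitions for Dirichlet Process Clustering with the Median-of-Means Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Median-of-Means (MoM) clustering replaces the average $k$-means loss by the median of its averages over $L$ buckets of size $b=n/L$. A Dirichlet process penalty lets it choose the number of clusters. Existing theory gives upper bounds on the risk but does not say how the centroids are distributed.

In this article, we find the limit laws of the global minimizer in fixed dimension, as $b,L\to\infty$. We assume a density, a unique nondegenerate population optimum, and either four moments or a regular power tail of index $\alpha\in(2,4)$. Independent outliers from an arbitrary distribution may reach a vanishing fraction of the buckets.

With four moments there are three regimes. For $L\ll n^{1/3}$, the centroids are Gaussian but converge at the rate of a single bucket. For $L\asymp n^{1/3}$, their law comes from a Poisson arrangement of hyperplanes. For larger $L$, they obey a cube-root law around an explicit bias, until the scale of the bias takes over. With heavier tails, the transition moves to $L\asymp n^{2/(\alpha+2)}$.

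Under explicit skewness conditions, and outside a discrete set of tail indices, we also obtain the exact order of the worst-case error. For a contamination rate $n^{-2/5}\le\varepsilon\to0$, optimal tuning gives a power of $\varepsilon$ whose exponent is not monotone in $\alpha$.

## 1 Introduction

Centroid-based clustering summarizes a distribution $P$ on $\mathbb R^p$ by a finite set $\Theta$. The usual measure of quality is the $k$-means risk
$$R(\Theta)=Pf_\Theta,\qquad f_\Theta(x)=\min_{c\in\Theta}\|x-c\|^2 .$$
Under regularity conditions, the minimizer of the empirical risk is $\sqrt n$-consistent and asymptotically normal (Pollard, 1982). However, it needs the number of clusters as an input, and one outlier can carry a centroid arbitrarily far.

The DP-MoM method of Basu et al. (2023) addresses both problems. It minimizes a Median-of-Means estimate of the risk plus a price for each centroid. Its authors state an $O_P(n^{-1/2})$ bound on the excess risk, and they recommend a number of buckets of the order of $n$. Related guarantees for a known number of clusters appear in Klochkov et al. (2021), Paul et al. (2021), Brunet-Saumard et al. (2022) and Høgsgaard and Paudice (2025).

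These guarantees come from uniform deviation bounds, which do not describe the objective near its minimum. The same gap exists outside clustering. Lecué et al. (2020) see fast rates for MoM minimizers in simulations, but note that the nonlinearity of the median blocks the usual localization argument. Minsker and Mathieu (2019) prove fast rates, and Minsker (2020) proves $\sqrt n$-normality, after replacing the median by a smooth M-estimator. The latter paper leaves the median itself as an open problem.

In this article, we develop the local theory of the exact MoM minimizer. Under the assumptions of Section 4, we prove the following.

1. DP-MoM finds the number of clusters that is optimal for the penalized population risk, with no prior bound on their number or location. Its excess risk is $O_P(L/n)$ or smaller (Theorems 4.1 and 4.2).
2. If a vanishing fraction of buckets is contaminated, one parameter determines whether the fluctuations are Gaussian, of Poisson type or of cube-root type. We also identify the leading bias (Theorem 4.3). The $\sqrt n$-normality of smooth robust risk minimizers therefore does not extend to the median.
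3. For skewed distributions, outside a discrete set of tail indices, we give matching upper and lower bounds on the error and find the best bucket size (Corollaries 4.1 and 4.2).

One consequence is that the $n^{-1/2}$ bound of Basu et al. (2023) needs a restriction on $L$. For a bounded, uncontaminated example with two clusters, it fails whenever $n^{3/4}\ll L\ll n$.

## 2 Background

### 2.1 Clustering based on Dirichlet Process

Kulis and Jordan (2012) obtained DP-means as a small-variance limit of a Dirichlet process mixture of Gaussians. With the loss averaged over the observations, its population objective is $R(\Theta)+\lambda|\Theta|$. We fix $\lambda>0$ and take the minimizer of this objective as the target.

### 2.2 Median-of-Means (MoM)

Split $n=bL$ observations, independently of their values, into buckets $B_1,\dots,B_L$ of size $b$, with $L$ odd. The MoM estimator (Nemirovsky and Yudin, 1983) is
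$$\operatorname{MoM}(f)=\operatorname*{median}_{1\le\ell\le L}\ \frac1b\sum_{i\in B_\ell}f(X_i).$$
For estimating expectations under contamination rate $\varepsilon$, a trade-off between $1/b$ and $\varepsilon\sqrt b$ is known, as is the resulting exponent $2/3$ (Minsker, 2018; de Juan and Mazuelas, 2025). Our subject is the location of the minimum of $\operatorname{MoM}(f_\Theta)$, which depends on its increments in $\Theta$.

For $b=1$ and one centroid, this minimizer is the least median of squares estimator of Rousseeuw (1984). Kim and Pollard (1990) derived its cube-root limit, and we use their approach in one of our regimes.

## 3 Dirichlet Process Clustering with MoM

### 3.1 Problem Formulation

We study any measurable choice of
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta\subset\mathbb R^p,\ 1\le|\Theta|<\infty}\big\{\operatorname{MoM}(f_\Theta)+\lambda|\Theta|\big\}.$$
A minimizer exists, since it suffices to consider at most $n$ centroids in the convex hull of the data.

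### 3.2 The Limiting Problems

Informally, each bucket mean near the optimum is the population risk plus a random affine function. The median follows one hyperplane until another crosses it. The following objects describe the possible limits.

Fix positive definite $d\times d$ matrices $H$ and $\Sigma$, and let $0\le\nu<\infty$. Put $v_0=0$, and let $(v_i)_{i\ge1}$ be a Poisson process of intensity $\nu$ on $\mathbb R$. Give the points independent slopes $G_i\sim\mathcal N(0,\Sigma)$. The level of this arrangement through the origin is
$$\Lambda_\nu(t)=\inf\Big\{y:\sum_{i\ge0}\big(\mathbf 1\{v_i+\langle G_i,t\rangle\le y\}-\mathbf 1\{v_i<0\}\big)\ge1\Big\}.$$
Let $\mathbb B$ be the centered continuous Gaussian process with $\mathbb B(0)=0$ and
$$\mathbb E(\mathbb B(t)-\mathbb B(t'))^2=\mathbb E|\langle G_0,t-t'\rangle|.$$
This is Lévy's Brownian motion in suitable coordinates. Define
$$W_\nu=\operatorname*{argmin}_t\big\{\tfrac12t^\top Ht+\Lambda_\nu(t)\big\},\qquad W_\infty=\operatorname*{argmin}_t\big\{\tfrac12t^\top Ht+\mathbb B(t)\big\}.$$
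These minimizers exist and are unique almost surely (Section A.5). Note that $W_0\sim\mathcal N(0,H^{-1}\Sigma H^{-1})$.

For $d=1$, $\Lambda_\nu$ is the path of a tagged particle among elastically colliding particles. That model and its Brownian limit are due to Harris (1965) and Spitzer (1969).

## 4 Theoretical Analysis

We hold $P$, $p$ and $\lambda$ fixed. The quantities $b$, $L$, $\varepsilon$ and $Q$ may depend on $n$.

**A1.** The observations are i.i.d. from $(1-\varepsilon)P+\varepsilon Q$, where $Q$ is arbitrary, $P$ has a density, and $P\|X\|^2<\infty$.

**A2.** The function $R(\Theta)+\lambda|\Theta|$ has a unique minimizer $\Theta^*$, of size $k^*$.

**A3.** We have $b\to\infty$, $L\to\infty$ and $\limsup\rho<\log2$, where $\rho=\varepsilon b$.

The last condition says that a majority of the buckets are free of outliers.

Order $\Theta^*$ as a vector $\theta^*\in\mathbb R^d$, where $d=k^*p$. When $|\widehat\Theta|=k^*$, let $\widehat\theta$ be the ordering of $\widehat\Theta$ closest to $\theta^*$. The local results need two more assumptions.

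**A4.** $R(\theta^*+h)=R(\theta^*)+\frac12h^\top Hh+o(\|h\|^2)$, with $H$ positive definite.

**A5.** One of the following holds.

- **(a)** $P\|X\|^4<\infty$.
- **(b)** $P(\|X\|>t)\sim c_0t^{-\alpha}$ with $c_0>0$ and $2<\alpha<4$. The law of $X/\|X\|$ given $\|X\|>t$ has a weak limit, which gives no mass to any hyperplane through the origin.

Assumption A4 is the curvature condition of Pollard (1982). Under A5(b), the loss has infinite variance.

Write $f=f_{\theta^*}$, $g=\nabla_\theta f_\theta|_{\theta^*}$ and $V=1+f$. When they exist, let $\sigma^2=\operatorname{Var}_Pf$ and $\gamma=P[gf]$. The vector $\gamma$ measures the skewness of the clusters. Put
$$u=\frac{f-Pf}{a},\qquad w=\frac Va,$$
with the scale $a$ and further notation as follows.

| | A5(a) | A5(b) |
|---|---|---|
| Index $\kappa$ | $2$ | $\alpha/2$ |
| Scale $a$ | $\sigma\sqrt b$ | $(c_0b)^{2/\alpha}$ |
| Density $q$ | standard normal density $\varphi$ | stable, with exponent $\int_0^\infty(e^{itv}-1-itv)\kappa v^{-\kappa-1}dv$ |
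| Covariance $\Sigma$ | $P[gg^\top]-\gamma\gamma^\top/\sigma^2$ | $P[gg^\top]$ |
| Bias scale $\eta_n$ | $\sqrt b\,\{P\min(w^2,w^3)+\varepsilon\}$ | $P[\sqrt V\min(1,w)]$ |

The sum of $b$ independent copies of $u$ under $P$ converges in law to the density $q$ (Feller, 1971, Chapter XVII). This density is smooth and positive. Let $y_0$ be its median, and put $q_0=q(y_0)$. Finally, define
$$\nu_n=\frac{q_0L}{a},\qquad r_n=b^{-1/2}\min\{1,\nu_n^{-1/3}\}.$$
Roughly, $\nu_n$ counts the buckets that cross the median one when $\theta$ moves by $b^{-1/2}$.

### 4.1 Analysis under the Median-of-Means (MoM) Paradigm

**Theorem 4.1.** *Under A1–A3, $\mathbb P(|\widehat\Theta|=k^*)\to1$ and $\widehat\theta\to\theta^*$ in probability.*

**Theorem 4.2.** *Under A1–A5,*
$$\|\widehat\theta-\theta^*\|=O_P(r_n+\eta_n).$$
*Consequently, $R(\widehat\Theta)-R(\Theta^*)=O_P(r_n^2+\eta_n^2)=O_P(L/n)$.*

### 4.2 Asymptotic Properties: Bias and Limit Laws

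Let $\psi(z)=\int_0^zv^2e^{-v^2/2}dv$, and define
$$\beta_n=\frac{P[g\,q(y_0-u)]}{q_0}+\begin{cases}\dfrac{\gamma\sqrt b}{\sigma}\,\{P\psi(u)+\varepsilon Q\psi(u)\}&\text{under A5(a)},\\[2mm]0&\text{under A5(b)}.\end{cases}$$
Our main result is the following.

**Theorem 4.3.** *Assume A1–A5 and $\rho\to0$.*

*(i) If $\nu_n\to\nu\in[0,\infty)$, then*
$$\sqrt b\,(\widehat\theta-\theta^*)\Rightarrow W_\nu .$$

*(ii) If $\nu_n\to\infty$ and $r_n/(r_n+\eta_n)\to s\in[0,1]$, then*
$$\frac{\widehat\theta-\theta^*+H^{-1}\beta_n}{r_n+\eta_n}\Rightarrow sW_\infty .$$

Every sequence satisfying the assumptions has a subsequence covered by (i) or (ii). Under A5(a), the transition occurs at $L\asymp n^{1/3}$. Above it, $r_n=(\sigma\sqrt{2\pi}/n)^{1/3}$, whatever the value of $L$. Under A5(b), the transition occurs at $L\asymp n^{2/(\alpha+2)}$. In both cases $r_n\gg n^{-1/2}$.

**Remark 1.** The outliers do not choose the direction of their first-order effect. Under A5(a), $Q$ enters only through the bounded scalar $Q\psi(u)$, and it moves the centroids along $-H^{-1}\gamma$. Under A5(b), $Q$ does not enter $\beta_n$ at all.

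**Remark 2.** Theorems 4.2 and 4.3 hold for any consistent MoM minimizer whose loss has properties (F1)–(F4) of Section A.2, under A3, A4 and the same contamination model. In that setting, A5(a) means $Pf^2<\infty$, and A5(b) means $P(f>t)\sim c_0t^{-\alpha/2}$. The proofs use nothing else about $k$-means.

### 4.3 Exact Rates and Parameter Selection

Let $e_n$ be the supremum over $Q$ of the median of $\|\widehat\theta-\theta^*\|$, counting the error as infinite when $|\widehat\Theta|\ne k^*$. Under A5(b) and under six moments, respectively, put
$$g_\infty=\lim_{t\to\infty}P\big[g/\sqrt V\mid V>t\big],\qquad \beta_0=\frac{\gamma\,P(f-Pf)^3}{3\sigma^4}-\frac{P[g(f-Pf)^2]}{2\sigma^2}.$$

**Corollary 4.1.** *There is a discrete set $\mathcal E\subset(2,4)$, independent of $P$, with the following property. Under A1–A5, in each case below, $e_n\asymp r_n+\eta_n$.*

| Case | Tail | Conditions | Order of $\eta_n$ | Exponent $\mathsf e$ |
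|---|---|---|---|---|
| I | A5(b), $2<\alpha<3$ | $\alpha\notin\mathcal E,\ g_\infty\ne0$ | $b^{1/\alpha-1}$ | $1-1/\alpha$ |
| II | A5(b), $3<\alpha<4$ | $\alpha\notin\mathcal E,\ \gamma\ne0$ | $b^{-2/\alpha}$ | $2/\alpha$ |
| III | $P(\Vert X\Vert>t)\sim c_0t^{-\alpha}$, $4<\alpha<6$ | $\gamma\ne0$ | $b^{1/2-\alpha/4}+\varepsilon\sqrt b$ | $1-2/\alpha$ |
| IV | $P\Vert X\Vert^6<\infty$ | $\gamma\ne0,\ \beta_0\ne0$ | $b^{-1}+\varepsilon\sqrt b$ | $2/3$ |

*In Case IV with $\varepsilon=0$, the excess risk has exact order $\min\{L/n,n^{-2/3}\}+(L/n)^2$ in probability.*

When tuning $b$, we allow fewer than $2b$ observations to be discarded so that $L$ is an odd integer.

**Corollary 4.2.** *Let $n^{-2/5}\le\varepsilon\to0$. In each case of Corollary 4.1, the smallest order of $e_n$ over bucket sizes satisfying A3 is $\varepsilon^{\mathsf e}$. It is attained by $b=\lfloor1/(2\varepsilon)\rfloor$ in Cases I and II, by $b\asymp\varepsilon^{-4/\alpha}$ in Case III, and by $b\asymp\varepsilon^{-2/3}$ in Case IV.*

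The exponent rises from $1/2$ to $2/3$ on $(2,3)$, falls back to $1/2$ on $(3,4)$, and rises to $2/3$ on $(4,6)$. Thus heavier tails in the clean data can improve the rate under contamination.

## 5 Examples

**Two bounded clusters.** Let $X=\pm10+Z$, where the sign is fair and independent of $Z$, and $Z$ has density $2(2-z)/9$ on $[-1,2]$. The moments of $Z$ of orders one to six are $0,\frac12,\frac15,\frac35,\frac47,\frac{31}{28}$.

Take $\lambda=1$. The set $\{-10,10\}$ has penalized risk $5/2$, which rules out every other number of centroids. A pair with risk at most $1/2$ has a centroid within distance one of each component's support. Its cells therefore separate the components, and $\theta^*=(-10,10)$.

With $\mathbf 1=(1,1)^\top$, direct calculation gives
$$H=I,\quad\sigma^2=\tfrac7{20},\quad\gamma=-\tfrac15\mathbf 1,\quad\Sigma=I-\tfrac4{35}\mathbf 1\mathbf 1^\top,\quad\beta_0=\tfrac{290}{1029}\mathbf 1 .$$
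This is Case IV. Without outliers and under A3, the excess risk is $O_P(n^{-1/2})$ if and only if $L=O(n^{3/4})$. Very distant outliers add $\sqrt{2\pi/35}\,\varepsilon\sqrt b$ to the leading bias of both centroids. This shift is to the right even when all the outliers lie to the left.

**One heavy-tailed cluster.** Let $P$ be Pareto with index $\alpha>2$, and let $\lambda$ exceed its variance. Then $k^*=1$ and $H=2$. We have $g_\infty=-2$ for $\alpha<3$, and $\gamma\ne0$ for $\alpha>3$. This realizes Cases I–III.

## 6 Discussion

We have described the centroids of DP-MoM across the regimes in which both the size and the number of buckets grow. Their fluctuations depend on how often the median bucket changes. Their bias depends on the skewness and the tails of the clean data.

The results concern the global minimizer with buckets chosen independently of the data. They do not cover the AdaGrad iterates or the data-dependent buckets also proposed by Basu et al. (2023). They also leave out bounded bucket sizes, growing dimension, and outliers chosen after seeing the sample. When $\eta_n\gg r_n$, Theorem 4.3 gives the bias up to $o_P(\eta_n)$ but does not resolve the smaller fluctuations.

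## References

Basu, S., Ray Choudhury, J., Paul, D., and Das, S. (2023). Dirichlet process-based robust clustering using the median-of-means estimator. arXiv:2311.15384.

Brunet-Saumard, C., Genetay, E., and Saumard, A. (2022). K-bMOM: A robust Lloyd-type clustering algorithm based on bootstrap median-of-means. *Comput. Statist. Data Anal.*, 167.

de Juan, X. and Mazuelas, S. (2025). On the optimality of the median-of-means estimator under adversarial contamination. arXiv:2510.07867.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Hall, P. (1982). *Rates of Convergence in the Central Limit Theorem*. Pitman.

Harris, T. E. (1965). Diffusion with "collisions" between particles. *J. Appl. Probab.*, 2.

Høgsgaard, M. M. and Paudice, A. (2025). Uniform mean estimation for heavy-tailed distributions via median-of-means. arXiv:2506.14673.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.*, 18.

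Klochkov, Y., Kroshnin, A., and Zhivotovskiy, N. (2021). Robust $k$-means clustering for distributions with two moments. *Ann. Statist.*, 49.

Kulis, B. and Jordan, M. I. (2012). Revisiting $k$-means: New algorithms via Bayesian nonparametrics. *ICML*.

Lecué, G., Lerasle, M., and Mathieu, T. (2020). Robust classification via MOM minimization. *Mach. Learn.*, 109.

Minsker, S. (2018). Uniform bounds for robust mean estimators. arXiv:1812.03523.

Minsker, S. (2020). Asymptotic normality of robust risk minimizers. arXiv:2004.02328.

Minsker, S. and Mathieu, T. (2019). Excess risk bounds in robust empirical risk minimization. arXiv:1910.07485.

Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Paul, D., Chakraborty, S., Das, S., and Xu, J. (2021). Uniform concentration bounds toward a unified framework for robust clustering. *NeurIPS*.

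Pollard, D. (1982). A central limit theorem for $k$-means clustering. *Ann. Probab.*, 10.

Rousseeuw, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.*, 79.

Spitzer, F. (1969). Uniform motion with elastic collision of an infinite particle system. *J. Math. Mech.*, 18.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Ann. Math. Statist.*, 20.

---

# Supplementary Material

## A Proofs of Results in Section 4

Positive constants $c,C$ do not depend on $n$ or $Q$, and inequalities are asserted for large $n$. An observation drawn from $Q$ is an *outlier*. A bucket without outliers is *clean*.

We use three results from van der Vaart and Wellner (1996), in the following forms.

- **(E1)** (Theorem 2.14.2.) For $j$ i.i.d. observations and a class with envelope $E$, the expected supremum of the absolute centered sum is at most
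$$C\sqrt j\,\|E\|_2\int_0^1\sqrt{1+\log N_{[\,]}(\tau\|E\|_2)}\,d\tau ,$$
where $N_{[\,]}$ is the $L^2$ bracketing number.
- **(E2)** (Theorem 2.11.9.) Consider sums of independent processes on a compact Euclidean set. Suppose the summands tend to zero uniformly, the covariances of the sums converge, and the summed mean-square increments are at most $C$ times the distance. Suppose that for each $\tau\in(0,1)$ the index set splits into at most $(C/\tau)^C$ cells, each with summed mean-square oscillation at most $\tau^2$. Then the centered sums converge weakly, in the uniform norm, to a continuous Gaussian process.
- **(E3)** (Theorem 3.2.2.) Suppose processes converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. Then any tight sequence of $o(1)$-approximate minimizers converges in law to that minimizer.

### A.1 Proof of Theorem 4.1

We apply the compactness argument of Wald (1949) inside each bucket. Let $R^*=R(\Theta^*)+\lambda k^*$, and fix an open neighborhood $\mathcal U$ of the orderings of $\Theta^*$. Any set with $\lambda|\Theta|>R^*+1$ has objective above $R^*+1$.

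For each of the finitely many remaining sizes $k$, consider the compact space $(\mathbb R^p\cup\{\infty\})^k$, with $\mathcal U$ removed when $k=k^*$. By A2, $R(\theta)+\lambda k>R^*$ at every point of this space. Indeed, a tuple with repeated or infinite entries describes a smaller set or has infinite risk.

The loss is continuous in $\theta$. Monotone convergence and compactness therefore give finite covers by open sets $O$, and some $\zeta\in(0,1)$, such that
$$P\inf_{\theta\in O}f_\theta+\lambda k>R^*+3\zeta .$$

Call a bucket *good* if it is clean, its mean of $f_{\Theta^*}$ is at most $R(\Theta^*)+\zeta$, and its mean of each $\inf_Of_\theta$ exceeds $R^*+2\zeta-\lambda k$. By A3 and the law of large numbers, this has probability at least $\frac12+c$. Hence a majority of the buckets are good with probability tending to one.

On that event, the objective is at most $R^*+\zeta$ at $\Theta^*$ and is larger outside $\mathcal U$. ∎

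### A.2 Preliminaries

**Properties of the loss.** Let $\xi_\delta(x)\sqrt{V(x)}$ be the Lipschitz constant of $\theta\mapsto f_\theta(x)-\langle g(x),\theta\rangle$ on the ball of radius $\delta$ about $\theta^*$. On a small closed ball $\mathcal K$ about $\theta^*$, the following hold.

- **(F1)** $f_\theta\ge0$, and $\sqrt{1+f_\theta(x)}$ is Lipschitz in $\theta$, uniformly in $x$.
- **(F2)** $\xi_\delta\to0$ $P$-almost surely as $\delta\to0$. Under A5(b), also $\sup_tP[\xi_\delta\mid V>t]\to0$.
- **(F3)** $\sup\{|Pe^{itf_\theta}|:\theta\in\mathcal K,\ |t|\ge t_0\}<1$ for every $t_0>0$.
- **(F4)** $\Sigma$ is positive definite.

Property (F1) holds because the distance to the nearest centroid is 1-Lipschitz. It implies $\xi_\delta\le C$, $1+f_\theta\le CV$ and $|f_\theta-f_{\theta'}|\le C\sqrt V\|\theta-\theta'\|$.

For (F2), we have $\xi_\delta\le2\delta$ outside the set $S_\delta$ of points lying on a cell boundary for some $\theta$ in the ball. These sets decrease to a null set. A point of $S_\delta$ satisfies $|\langle x,\theta_i^*-\theta_j^*\rangle|\le2\delta\|x\|+C$ for some $i\ne j$. Under A5(b), the angular condition then gives $\sup_tP(S_\delta\mid\|X\|>t)\to0$.

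Since $\sqrt V=\|x\|+O(1)$, the conditional laws given $V>t^2$ and given $\|X\|>t$ are asymptotically equal in total variation. This proves (F2). It also shows that $g_\infty$ exists: away from those hyperplanes, $g/\sqrt V$ is asymptotically a continuous function of $x/\|x\|$.

For (F3), choose a ball of positive probability that lies inside one cell, say the first, for all $\theta\in\mathcal K$. The image of $P$, restricted to this ball, under $x\mapsto\|x-\theta_1\|^2$ has a density. That density is $L^1$-continuous in $\theta_1$, by continuity of translations. Compactness and the Riemann–Lebesgue lemma give (F3).

For (F4), every optimal cell has positive probability, since otherwise its centroid could be removed. A nonconstant polynomial cannot be constant on a set of positive Lebesgue measure. Hence $1$, $f$ and the coordinates of $g$ are linearly independent under $P$.

**Scales.** Dominated convergence and optimality give $Pg=0$. Put $\omega=\sqrt b/a$. Under A5(a), put $\Delta=bP\min(w^2,w^3)$, so that $\eta_n=(\Delta+\rho)/\sqrt b$ and $cb^{-1/2}\le\Delta\to0$.

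Under A5(b), $\sqrt b\min(1,w)$ is bounded in $L^2(P)$ and tends to zero pointwise, hence weakly. Thus $\sqrt b\,\eta_n\to0$. In both cases,
$$\begin{gathered}a\le b,\qquad\omega\le C,\qquad bP\min(w,w^2)\le C,\\ c/b\le\eta_n\le C/\sqrt b,\qquad\|\beta_n\|\le C\eta_n,\qquad n^{-1/2}=o(r_n).\end{gathered}\tag{1}$$
Moreover, $\sqrt b\,\eta_n\to0$ whenever $\rho\to0$.

**Truncation.** Let $C_0=R(\theta^*)+1$, and replace the loss of each outlier by $\min(f_\theta,C_0b)$. This leaves $\min(\operatorname{MoM},C_0)$ unchanged. By A3 and the law of large numbers, $\operatorname{MoM}(f)<C_0$ with probability tending to one. On that event, $\widehat\theta$ is still a minimizer.

Write $u_\theta=(f_\theta-R(\theta))/a$, using the truncated loss for outliers. For an outlier, $u_\theta\ge-C$, and $u_\theta$ is $C\omega$-Lipschitz by (F1). For an inlier, $|u_\theta|\le Cw$.

**Smoothing.** Give each bucket two independent variables $U,U'$. Each is $b^{-3}$ times a variable with a fixed smooth symmetric density supported in $[-1,1]$. Define
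$$Y_\ell(\theta)=\sum_{i\in B_\ell}u_\theta(X_i)+U_\ell+U'_\ell,\qquad M(\theta)=\operatorname*{median}_\ell Y_\ell(\theta).$$
The modified objective $R(\theta)+(a/b)M(\theta)$ is within $2b^{-3}$ of the truncated one.

Choose $\delta_n\to0$ so slowly that $r_n+\eta_n=o(\delta_n)$ and $\mathbb P(\|\widehat\theta-\theta^*\|\le\delta_n)\to1$. After changing $\widehat\theta$ on an event of vanishing probability, it lies in this ball and minimizes the modified objective there to within $4b^{-3}=o(\eta_n^2)$.

From now on, $\theta=\theta^*+h$ with $\|h\|\le\sqrt{\delta_n}$, and all estimates are uniform in such $\theta$. Let $F_\theta$ be the distribution function of $Y(\theta)$, and write $F=F_{\theta^*}$. Conditional laws given $Y(\theta)=z$ are the versions obtained by integrating out $U+U'$.

Let $N$ be the number of outliers in a bucket. We write $C_N$ for a bound of the form $C(1+N)^C$. Since $\mathbb P(N=j)\le\rho^j/j!$,
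$$\mathbb E[C_N;N\ge1]\le C\rho,\qquad\mathbb E[C_N;N\ge2]\le C\rho^2.\tag{2}$$

### A.3 Three Lemmas on a Single Bucket

Let $q_{N,\theta}$ be the density of $\sum_{i\le b-N}u_\theta(X_i)+U+U'$, with $X_i\sim P$. Split this sum into two independent *halves*, each containing one smoothing variable and half of the observations, up to rounding. A superscript $(-1)$ on a density denotes its distribution function.

**Lemma A.1.**

*(a) Each half has density at most $C_N$. Also $|q_{N,\theta}^{(j)}|\le C_N$ for $0\le j\le3$, and $q_{N,\theta}(y)\le C_N/(1+|y|)$.*

*(b) For fixed $N$ and $-1\le j\le3$, $q^{(j)}_{N,\theta}\to q^{(j)}$ uniformly.*

*(c) Under A5(a), let $\varphi_\theta$ be the centered normal density with variance $\sigma_\theta^2=bPu_\theta^2\to1$. For $N\in\{0,1\}$ and $j\in\{-1,1\}$, uniformly in $y$,*
$$q^{(j)}_{N,\theta}(y)=\varphi^{(j)}_\theta(y)+bP\Big[\varphi^{(j)}_\theta(y-u_\theta)-\sum_{i=0}^2\frac{(-u_\theta)^i}{i!}\varphi_\theta^{(j+i)}(y)\Big]+O(\Delta^2).$$

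Part (c) is a local form of the leading-term expansion of Hall (1982).

*Proof.* Symmetrization and the inequality $\sin^2x\le2\sin^2(x+y)+2y^2$ give, for any random variables $A$ and $B$,
$$1-|\mathbb Ee^{i(A+B)}|^2\ge\tfrac12\big(1-|\mathbb Ee^{iA}|^2\big)-\operatorname{Var}B.\tag{3}$$
By A5, $1-|Pe^{itf}|^2\ge c|t|^\kappa$ for small $t$. Apply (3) with $B=t(f_\theta-f)$, whose variance is at most $Ct^2\|h\|^2$, and use (F3) for larger $t$. Since $a^\kappa\asymp b$,
$$b\big(1-|Pe^{itu_\theta}|^2\big)\ge c\min(|t|^\kappa,b).\tag{4}$$

For a sum of at least $b/5$ terms, the characteristic function is therefore at most $e^{-c|t|^\kappa}$ on $|t|\le a$, and at most $e^{-cb}$ elsewhere. Also $\int|t|^j|\mathbb Ee^{itU}|\,dt\le Cb^{3j+3}$. So the range $|t|>a$ contributes an exponentially small amount to Fourier inversion.

This proves the uniform bounds in (a) for $N\le b/2$. For $N>b/2$, the smoothing alone gives the bound $Cb^{3j+3}\le C_N$.

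Splitting the summands at $w=1$ and using (1) shows that each half $S_i$ has $\mathbb E|S_i|\le C$. The decay in (a) follows from
$$q_{N,\theta}(y)\le C_N\sum_{i=1}^2\mathbb P(|S_i|\ge|y|/2).$$

The sum of the differences $u_\theta-u$ has variance at most $C\omega^2\|h\|^2\to0$. Hence the characteristic functions converge to that of $q$. This gives (b) for $j=-1$, and dominated convergence gives it for $j\ge0$.

For (c), put $A=Pe^{itu_\theta}$, $B=e^{-\sigma_\theta^2t^2/(2b)}$ and
$$E(t)=bP\big[e^{itu_\theta}-1-itu_\theta+\tfrac12t^2u_\theta^2\big].$$
Then $|E(t)|\le C\Delta(t^2+|t|^3)$ and $b(A-B)=E(t)+O(t^4/b)$. With $l=b-N$, we have
$$|A^l-B^l-lB^{l-1}(A-B)|\le l^2|A-B|^2\max(|A|,B)^{l-2}.$$
Since $1/b\le C\Delta^2$, the characteristic function on $|t|\le a$ equals
$$e^{-\sigma_\theta^2t^2/2}(1+E(t))+O\big(\Delta^2(t^2+t^8)e^{-ct^2}\big).$$
The error remains integrable after multiplication by $|t|^{\pm1}$. Inversion proves (c). ∎

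It follows that $F_\theta'\le C$ everywhere, and that $F_\theta'\ge c$ on any fixed bounded interval. If $\rho\to0$, then $F_\theta'\to q$ uniformly.

**Lemma A.2 (drift).** *Suppose $y=y_n$ satisfies $\Pi:=|F(y)-\frac12|\to0$. Then $y$ is bounded, and*
$$\frac ab\,|F_\theta(y)-F(y)|\le C\|h\|\big(\eta_n+\Pi/\sqrt b\big).$$
*If $\rho\to0$, then $y\to y_0$ and*
$$\frac ab\{F_\theta(y)-F(y)\}=-q_0\langle\beta_n,h\rangle+\|h\|\big\{o(\eta_n)+O(\Pi/\sqrt b)\big\}.$$

*Proof.* A bucket is clean with probability at least $\frac12+c$, and for clean buckets $Y(\theta^*)$ converges in law to $q$. This gives the claims about $y$.

Let a dot denote differentiation along the segment from $\theta^*$ in the unit direction $e=h/\|h\|$, and put $\bar g=a\dot u_\theta$. By the Lipschitz property and Fubini's theorem, this derivative exists almost surely at almost every point of the segment. For inliers,
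$$P\bar g=0,\qquad|\bar g|\le C\sqrt V,\qquad|\bar g-\langle g,e\rangle|\le(\xi+o(1))\sqrt V,\tag{5}$$
where $\xi=\xi_{\sqrt{\delta_n}}$.

Let $\tilde q$ be the density of $Y(\theta)$ with one observation omitted. Condition on the remaining outliers, and apply Lemma A.1 and (2). This shows that $\tilde q$ and its first three derivatives are bounded, and that they converge uniformly to those of $q$ if $\rho\to0$. Each outlier contributes at least $-C$, so also $\tilde q(-z)\le C/(1+z)$ for $z\ge0$.

Differentiating one observation at a time gives
$$-\frac ab\dot F_\theta(y)=(1-\varepsilon)\,\mathcal T+\varepsilon Q[\bar g\,\tilde q(y-u_\theta)],\qquad\mathcal T=P\big[\bar g\{\tilde q(y-u_\theta)-\tilde q(y)\}\big].$$
It suffices to estimate the right side and integrate along the segment.

*The outlier term.* By (F1), an outlier has $|\bar g|\le C\sqrt{a(1+u_\theta^+)}$. The decay of $\tilde q$ bounds its term by $C\varepsilon\sqrt a$. Under A5(a), this is $o(\eta_n)$. Under A5(b), it is $O(\rho\eta_n)$, because $\eta_n\ge\sqrt a\,P(V>a)\ge c\sqrt a/b$.

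*The term $\mathcal T$ under A5(b).* The expression in braces is $O(\min(1,w))$, so $|\mathcal T|\le C\eta_n$.

Suppose $\rho\to0$. Replacing $\tilde q$ by $q$ and $y$ by $y_0$ costs $o(\eta_n)$. Replacing $u_\theta$ by $u$ costs at most $C\|h\|PV/a=o(\eta_n)$. Replacing $\bar g$ by $\langle g,e\rangle$ costs $o(\eta_n)$ by (5) and (F2), since $\sqrt V\min(1,w)$ is an increasing function of $V$. Thus $\mathcal T=q_0\langle\beta_n,e\rangle+o(\eta_n)$.

*The term $\mathcal T$ under A5(a).* Write
$$\mathcal T=-\tilde q'(y)P[\bar gu_\theta]+P\big[\bar g\{\tilde q(y-u_\theta)-\tilde q(y)+u_\theta\tilde q'(y)\}\big].\tag{6}$$
Dominated convergence gives $aP[\bar gu_\theta]=\langle\gamma,e\rangle+o(1)$. The second term is bounded by $CP[\sqrt V\min(w,w^2)]\le C\eta_n$.

Lemma A.1(c) and (2) give $F(y)=\Phi(y)+O(\Delta+\rho)$ and $\tilde q'(y)=\varphi_\theta'(y)+O(\Delta+\rho)$, where $\Phi$ is the standard normal distribution function. Therefore
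$$|y|+|\tilde q'(y)|\le C(\Pi+\Delta+\rho).$$
This proves the upper bound.

Now suppose $\rho\to0$. In the second term of (6), make the same four replacements as above. The first three cost $o(\eta_n)$ by Taylor's formula. For the fourth, splitting at $V=T$ gives
$$P[\xi\sqrt V\min(w,w^2)]\le CT^{-1/2}\eta_n+CT^{5/2}P\xi/b.$$
The left side is thus $o(\eta_n)$, since $T$ is arbitrary. So the second term of (6) is $P[\langle g,e\rangle\varphi(u)]+o(\eta_n)$.

For the first term, use Lemma A.1(c) when there is no outlier, Lemma A.1(b) when there is one, and (2) otherwise. In the correction term of Lemma A.1(c), Taylor's formula allows us to replace $(y,\sigma_\theta,u_\theta)$ by $(0,1,u)$ at cost $o(\Delta)$. For an outlier, $u_\theta-u_{\theta^*}\to0$ uniformly. Removing the truncation costs $o(\rho)$ in the formulas below, because $b/a\to\infty$. We obtain
$$\begin{aligned}F(y)-\tfrac12&=q_0y-(bP+\rho Q)\big[\Phi(u)-\tfrac12\big]+o(|y|+\Delta+\rho),\\ \tilde q'(y)&=-q_0y+(bP+\rho Q)[u\varphi(u)]+o(|y|+\Delta+\rho).\end{aligned}$$
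Add these equations and use $\Phi(u)-\frac12-u\varphi(u)=q_0\psi(u)$. This gives
$$-\tilde q'(y)=q_0b\,(P+\varepsilon Q)\psi(u)+O(\Pi)+o(\Delta+\rho).$$
Substitution in (6) completes the proof. ∎

**Lemma A.3 (crossings).** *For $0<\delta\le\sqrt{\delta_n}$, let*
$$D=D(\theta,\delta)=\omega\delta+\sup_{\|\theta'-\theta\|\le\delta}|Y(\theta')-Y(\theta)|.$$

*(a) For all $z$ and $y$,*
$$F_\theta'(z)\,\mathbb E[D^2\mid Y(\theta)=z]\le C\omega^2\delta^2,\qquad\mathbb P(|Y(\theta)-y|\le D)\le C\omega\delta .$$

*(b) Suppose $\rho\to0$, $m\to y_0$ and $\delta=O(\delta_n)$. On a fixed ball $\|t\|\le T$, define*
$$\Gamma(t)=\frac{Y(\theta^*+\delta t)-m}{\omega\delta}.$$
*For fixed $v$, conditionally on $\Gamma(0)=v$, the process $\Gamma$ converges weakly to $v+\langle G_0,\cdot\rangle$. Moreover,*
$$\frac{\mathbb E\Psi(\Gamma)}{\omega\delta}\to q_0\int_{\mathbb R}\mathbb E\Psi(v+\langle G_0,\cdot\rangle)\,dv.\tag{7}$$
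*Here $\Psi$ is any bounded functional that is continuous at almost every limiting path and vanishes when $\inf|\Gamma|$ exceeds some constant.*

*Proof.* (a) Condition on the outliers. Then $D\le C(1+N)\omega\delta+D_1+D_2$, where $D_i$ is the corresponding oscillation of the $i$-th half.

After symmetrization, a half is conditionally sub-Gaussian for the metric $Ca^{-1}(\sum V(X_j))^{1/2}\|\theta-\theta'\|$. Dudley's bound gives $\mathbb ED_i^2\le C\omega^2\delta^2$. Integrate out the *other* half, whose density is at most $C_N$. This bounds the density-weighted conditional second moment of $D_i$ by $C_N\mathbb ED_i^2$.

Averaging over the outliers proves the first inequality. By Chebyshev's inequality, the probability in the second is at most
$$C\int\min\{1,\omega^2\delta^2(z-y)^{-2}\}\,dz\le C\omega\delta.$$

(b) Put $z=m+\omega\delta v\to y_0$. Given $Y(\theta^*)=z$, the bucket is clean with probability $1-O(\rho)$, by Lemma A.1 and (2). So we may assume it is clean.

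Let $G^{(b)}=b^{-1/2}\sum g(X_i)$. The remainder $\Gamma(t)-\Gamma(0)-\langle G^{(b)},t\rangle$ splits over the two halves. Each part has mean-square supremum at most $C_TP[\xi_{T\delta}^2V]\to0$. The argument in (a) shows that the remainder also vanishes conditionally.

For $\vartheta\in\mathbb R^d$, Fourier inversion gives
$$q_{0,\theta^*}(z)\,\mathbb E\big[e^{i\langle\vartheta,G^{(b)}\rangle}\mid z\big]=\frac1{2\pi}\int e^{-itz}\big(Pe^{itu+i\langle\vartheta,g\rangle/\sqrt b}\big)^b(\mathbb Ee^{itU})^2dt.$$
By (3) and (4), the $b$-th power is bounded by $C_\vartheta e^{-c\min(|t|^\kappa,b)}$. We may therefore pass to the limit as in Lemma A.1.

Under A5(a), the joint limit of $(Y(\theta^*),G^{(b)})$ is Gaussian. Conditioning its first coordinate to be zero gives $\mathcal N(0,\Sigma)$. Under A5(b), the coordinates of the limit are independent, because
$$b\,\big|P\big[(e^{itu}-1)(e^{i\langle\vartheta,g\rangle/\sqrt b}-1)\big]\big|\le C_{t,\vartheta}\sqrt b\,\eta_n\to0.$$
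This proves the conditional convergence in both cases.

Finally, the left side of (7) is $\int F'(m+\omega\delta v)\,\mathbb E[\Psi(\Gamma)\mid\Gamma(0)=v]\,dv$. By (a), the integrand is at most $C/(1+v^2)$ in absolute value. Dominated convergence proves (7). ∎

### A.4 Proof of Theorem 4.2

**Step 1: conditioning on the median.** The variable $F(M(\theta^*))$ is the median of $L$ independent uniform variables, so it equals $\frac12+O_P(L^{-1/2})$. For both Theorems 4.2 and 4.3, it therefore suffices to condition on $M(\theta^*)=m$, along an arbitrary sequence with $F(m)=\frac12+O(L^{-1/2})$. Lemma A.2 applies at $m$, with $\Pi/\sqrt b=O(n^{-1/2})=o(r_n)$.

After relabelling, the buckets are conditionally independent. Bucket $0$ is conditioned on $Y(\theta^*)=m$. The others form two i.i.d. groups of size $(L-1)/2$, conditioned on $Y(\theta^*)<m$ and on $Y(\theta^*)>m$. Define
$$K(\theta,y)=\sum_{\ell\ne0}\big(\mathbf 1\{Y_\ell(\theta)\le y\}-\mathbf 1\{Y_\ell(\theta^*)<m\}\big).$$
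Then
$$M(\theta)\le y\iff K(\theta,y)+\mathbf 1\{Y_0(\theta)\le y\}\ge1.\tag{8}$$

**Step 2: a maximal inequality.** Consider $\|h\|\le\delta\le\sqrt{\delta_n}$ and $|y-m|\le\omega\delta$. A summand of $K$ vanishes outside the event $\{|Y(\theta^*)-m|\le D(\theta^*,\delta)\}$, which has probability $O(\omega\delta)$. Both conditioning events have probability $\frac12+O(L^{-1/2})$. Hence
$$\mathbb EK(\theta,y)=(L-1)\{F_\theta(y)-F(m)\}+O(\sqrt L\,\omega\delta).\tag{9}$$

Cover the index set by $(C/\tau^2)^{d+1}$ cells, of radius $\tau^2\delta$ in $\theta$ and $\tau^2\omega\delta$ in $y$. On the cell centered at $(\theta_j,y_j)$, a summand is constant unless $|Y(\theta_j)-y_j|\le D(\theta_j,\tau^2\delta)$. By Lemma A.3(a), this gives brackets of $L^2$ size $C\tau\sqrt{\omega\delta}$.

Apply (E1) to each group. As envelope, take $\sqrt{\omega\delta}$ plus the indicator of the event above. Together with (9), this yields
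$$\mathbb E\sup\big|K(\theta,y)-(L-1)\{F_\theta(y)-F(m)\}\big|\le C\sqrt{L\omega\delta}.\tag{10}$$

**Step 3: peeling.** Fix a large $J$, and take $J(r_n+\eta_n)\le\delta\le2\delta_n$. Let $p_\delta$ be the probability that $\delta/2<\|\widehat\theta-\theta^*\|\le\delta$. Put $x=\sqrt b\,\delta$, so that $L\omega\delta=\nu_nx/q_0$. On this event, A4 and approximate minimality imply
$$M(\widehat\theta)\le m-c\omega\delta x,\tag{11}$$
where we may take $c\le1$.

Set $\mu=\min(x,J)$ and $y=m-c\omega\delta\mu$. By (8), $K(\widehat\theta,y)\ge0$. On the other hand, Lemma A.2 and the lower bound on $F_\theta'$ give, for all $\|h\|\le\delta$,
$$F_\theta(y)-F(m)\le-c'\omega\delta\mu+C\omega\delta\sqrt b\,(\eta_n+r_n)\le-\tfrac12c'\omega\delta\mu .$$
The last step holds for large $J$, since $\sqrt b(\eta_n+r_n)\le C\min(x/J,1)=C\mu/J$.

Apply (10) with radius $\delta\max(1,\mu)$, followed by Markov's inequality:
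$$p_\delta\le\begin{cases}C(\nu_nx^3)^{-1/2},&x\le1,\\C(\nu_nx)^{-1/2},&x\ge1.\end{cases}\tag{12}$$
If $\nu_n\ge1$, then $\nu_n^{1/3}x=\delta/r_n$, and so $p_\delta\le C(r_n/\delta)^{1/2}$.

If $\nu_n<1$, then $x=\delta/r_n\ge J$, and we need a second bound. By (11), some bucket with $Y(\theta^*)\ge m$ has
$$D(\theta^*,\delta)\ge Y(\theta^*)-m+c\omega\delta x.$$
Lemma A.3(a), applied to bucket $0$ and to the upper group, gives
$$p_\delta\le\frac C{x^2}+CL\int_0^\infty\frac{\omega^2\delta^2\,dz}{(z+c\omega\delta x)^2}\le\frac C{x^2}+C\nu_n.$$
Combine this with (12), using $\min\{\nu_n,(\nu_nx)^{-1/2}\}\le x^{-1/3}$.

In all cases, $p_\delta\le C(r_n/\delta)^{1/3}$, with $C$ independent of $J$. The sum over dyadic $\delta$ is at most $CJ^{-1/3}$, which proves the rate. The risk bound follows from A4 and (1). ∎

### A.5 Proof of Theorem 4.3

We keep the conditioning of Section A.4. Since $\rho\to0$, we have $m\to y_0$.

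**Existence and uniqueness of the limits.** For $W_\infty$, these are Lemmas 2.5 and 2.6 of Kim and Pollard (1990).

Let $\nu<\infty$. Over a bounded ball, only finitely many hyperplanes meet any bounded range of heights, since $\mathbb E\|G_0\|<\infty$. On each ball, $\Lambda_\nu$ is therefore an order statistic of finitely many affine functions.

For every $\tau>0$, only finitely many $i$ satisfy $0\le v_i<\|G_i\|^2/\tau$. The other hyperplanes with $v_i\ge0$ lie above $-\tau\|t\|^2/4$. Since $\Lambda_\nu(t)\ge\inf_{v_i\ge0}(v_i+\langle G_i,t\rangle)$, the limiting objective is continuous and coercive.

For uniqueness, fix the intercepts, a ball of integer radius, a finite index set and a rank. Adding the same vector $z$ to these slopes adds $\langle z,t\rangle$ to their order statistic. The minimum of the objective over the ball is concave in $z$, and each minimizer is a supergradient. So the minimizer is unique for almost every $z$.

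By Fubini's theorem and (F4), it is unique almost surely. There are only countably many balls, index sets and ranks, which proves that $W_\nu$ is unique.

**Part (i).** Take $\delta=b^{-1/2}$, so that $\omega\delta=1/a$. Center the modified objective at $\theta^*$ and multiply it by $b$. It becomes
$$\tfrac12t^\top Ht+\operatorname*{median}_\ell\Gamma_\ell(t)+o(1),$$
uniformly on $\|t\|\le T$.

Fix $T'$, and retain the paths that meet $[-T',T']$ on this ball. By (7) and the Poisson limit for binomial counts, the retained paths with $\ell\ne0$ converge in law to the corresponding Poisson hyperplanes. Their intercept intensity is $\lim q_0L/a=\nu$. Independently, $\Gamma_0\Rightarrow\langle G_0,\cdot\rangle$ by Lemma A.3(b).

By (8), the median clipped to $[-T',T']$ is the clipped $j$-th smallest retained path, where $j-1$ counts the retained paths that are negative at zero. This is a continuous function of the paths when no path other than $\Gamma_0$ vanishes at zero, which holds almost surely in the limit.

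Letting $T'\to\infty$ shows that the median process converges weakly to $\Lambda_\nu$ on every ball. Theorem 4.2 gives tightness, and (E3) proves (i).

**Part (ii).** Take $\delta=r_n+\eta_n$ and $x=\sqrt b\,\delta$. Then $x\to0$, while $\nu_nx^2\ge\nu_n^{1/3}\to\infty$. By (1), we may pass to a subsequence on which $\beta_n/\delta\to\bar\beta$. For $(t,z)$ in a compact set, define
$$K_n(t,z)=K(\theta^*+\delta t,\ m+\omega\delta xz).$$
Equation (9), Lemma A.2 and the convergence $F_\theta'\to q$ give, uniformly,
$$\frac{\mathbb EK_n(t,z)}{\nu_nx^2}\to z-\langle\bar\beta,t\rangle.$$

We apply (E2) to $(K_n-\mathbb EK_n)/\sqrt{\nu_nx}$. Its summands tend to zero uniformly. The increment and partition conditions follow from Lemma A.3(a), as in Step 2 above. Changing $z$ contributes variance $O(x)$, so the limit does not depend on $z$.

The covariances converge by (7), and products of means contribute only $O(\omega\delta)$. The identity
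$$\int\big(\mathbf 1\{v+\langle G_0,t\rangle\le0\}-\mathbf 1\{v+\langle G_0,t'\rangle\le0\}\big)^2dv=|\langle G_0,t-t'\rangle|$$
identifies the limit as $\mathbb B(t)$. Since $\sqrt{\nu_nx}/(\nu_nx^2)=(r_n/\delta)^{3/2}$,
$$\frac{K_n(t,z)}{\nu_nx^2}\Rightarrow z-\langle\bar\beta,t\rangle+s^{3/2}\mathbb B(t).$$

The limit has slope one in $z$, and the single extra count in (8) is negligible. Inverting (8) therefore gives, uniformly on compact sets,
$$\frac{M(\theta^*+\delta t)-m}{\omega\delta x}=-\frac{K_n(t,0)}{\nu_nx^2}+o_P(1).$$
Now $(a/b)\,\omega\delta x=\delta^2$. So the centered objective, divided by $\delta^2$, converges to
$$\tfrac12t^\top Ht+\langle\bar\beta,t\rangle-s^{3/2}\mathbb B(t).$$

The process $\mathbb B$ is symmetric, has stationary increments and is self-similar of index $1/2$. Completing the square shows that the minimizer has the law of $-H^{-1}\bar\beta+sW_\infty$.

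Theorem 4.2 and (E3) give (ii) along the subsequence. The limit in (ii) does not depend on $\bar\beta$, so the whole sequence converges. ∎

### A.6 Proof of Corollary 4.1

The orders of $\eta_n$ follow by integrating the tail of $V$, or by dominated convergence in Case IV. Theorem 4.2 holds for every sequence $Q=Q_n$, so $e_n\le C(r_n+\eta_n)$. For the lower bound, we first show that the bias can have the order of $\eta_n$.

**Case I.** For $v>0$, we have $bP[g/\sqrt V;\,w>v]\to g_\infty v^{-\kappa}$ and $bP(w>v)\le Cv^{-\kappa}$. Replacing $u$ by $w$ in $\beta_n$ costs $O(1/a)=o(\sqrt a/b)$. Since $Pg=0$ and $1<\kappa<3/2$,
$$\frac b{\sqrt a}\,\beta_n\to\frac{\kappa g_\infty}{q_0}\int_0^\infty\{q(y_0-v)-q_0\}v^{-\kappa-1/2}dv.\tag{13}$$

**Case II.** Here $PV^{3/2}<\infty$, so dominated convergence gives
$$a\beta_n\to-\gamma\,q'(y_0)/q_0.\tag{14}$$

**The exceptional set.** After rescaling, the stable characteristic function is $\exp\{-(1+i\zeta)t^\kappa\}$ for $t>0$, where $\zeta=-\tan(\pi\kappa/2)$. Let $y(\kappa)$ be its median, and put
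$$I_j(\kappa)=\int_0^\infty t^je^{-t^\kappa}\cos\big(t\,y(\kappa)+\zeta t^\kappa+\pi j/2\big)\,dt.$$
By Fourier inversion, the median is determined by $I_{-1}=0$, and $q'(y_0)$ is a nonzero multiple of $I_1$. The integral in (13) is a nonzero multiple of $I_{\kappa-1/2}$. For this we use that $\int_0^\infty(e^{itv}-1)v^{-j-1}dv$ is a nonzero real multiple of $(-it)^j$ when $0<j<1$.

The substitution $v=t^\kappa$ shows that these integrals are jointly analytic in $\kappa$ and $y$ near every point of $(1,2]\times\mathbb R$. By the implicit function theorem, $y(\kappa)$, $I_1(\kappa)$ and $I_{\kappa-1/2}(\kappa)$ are analytic on $(1,2]$.

At $\kappa=2$ we have $\zeta=y=0$, so $I_{3/2}(2)<0$. As $\kappa\uparrow2$, linearizing $I_{-1}=0$ gives $y(\kappa)=-\zeta/\sqrt\pi+o(\zeta)$. Hence
$$I_1=-\tfrac{\sqrt\pi}4\,y(\kappa)-\tfrac12\zeta+o(\zeta)=-\tfrac14\zeta+o(\zeta).$$
Neither function vanishes identically, so their zeros are isolated. Let $\mathcal E$ consist of the corresponding values $\alpha=2\kappa<4$. Outside $\mathcal E$, (13) and (14) give $\|\beta_n\|\asymp\eta_n$.

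**Case III.** Splitting at $V=T$ bounds the first term of $\beta_n$ by $CT^{-1/2}\eta_n+C_T/b$. This term is therefore $o(\eta_n)$. Also
$$P\psi(u)\ge cP(V>2a)-Ca^{-3}\ge c'b^{-\alpha/4}.$$
Take $Q$ to be a point mass so distant that $Q\psi(u)\to\sqrt{\pi/2}$. Then $\|\beta_n\|\asymp\eta_n$.

**Case IV.** Taylor's formula and dominated convergence give
$$\beta_n=\frac{\beta_0}b+\frac\gamma\sigma\,\varepsilon\sqrt b\,Q\psi(u)+o(1/b).$$
If $\varepsilon\sqrt b$ exceeds a large constant times $1/b$, use a distant point mass. Otherwise use $Q=P$, which is the uncontaminated model. In either situation, the bias has order $b^{-1}+\varepsilon\sqrt b$.

**The lower bound.** For finite $\nu$, $W_\nu\ne0$ almost surely, because $\Lambda_\nu(t)=\langle G_0,t\rangle$ near zero. The law of $W_\infty$ has no atoms. Indeed, on a line through any fixed point, $\mathbb B$ has Brownian increments, and the law of the iterated logarithm rules out a local minimum there.

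Suppose $\rho\to0$, and choose $Q$ as above. By Theorem 4.3, every subsequential limit of $\|\widehat\theta-\theta^*\|/(r_n+\eta_n)$ is almost surely positive. This proves $e_n\ge c(r_n+\eta_n)$. With A4, it also proves the statement about the excess risk.

For general $\rho$, suppose that $\tau_n=e_n/(r_n+\eta_n)\to0$ along a subsequence. Put $\tau_n'=\max(\sqrt{\tau_n},1/n)$. Every mixture with contamination rate $\tau_n'\varepsilon$ is also a mixture with rate $\varepsilon$, and $\tau_n'\rho\to0$. The case just proved gives $e_n\ge c\tau_n'(r_n+\eta_n)$, a contradiction. ∎

### A.7 Proof of Corollary 4.2

Assumption A3 forces $b\le1/\varepsilon$. Using $a\le b$ and $n^{-1/3}\le\varepsilon^{5/6}$, we obtain
$$r_n\le Cn^{-1/3}b^{1/6}\le C\varepsilon^{2/3}\le C\varepsilon^{\mathsf e}.$$
By Corollary 4.1, it remains to minimize the order of $\eta_n$.

In Cases I and II, this order decreases with $b$, so $b\asymp1/\varepsilon$ is optimal. In Cases III and IV, it is the sum of a decreasing and an increasing power of $b$. Balancing them gives $b\asymp\varepsilon^{-4/\alpha}$ and $b\asymp\varepsilon^{-2/3}$, respectively. Each stated choice satisfies A3 and gives $\eta_n\asymp\varepsilon^{\mathsf e}$. ∎
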